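# The farthest fermion in a spherical box has no large deviation function for a generic smooth potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noninteracting spinless fermions at zero temperature in a spherical hard box of dimension $d\ge2$, with Fermi momentum $k$. Without a potential, the probability that all of them lie within a radius $w<1$ decays as $\exp[-k^{d+1}\Phi_d(w)]$. We prove that this regime, in contrast with the local statistics, depends on the exact rotational symmetry. For a fixed smooth potential that is generic in the sense of Baire, the logarithm of the probability divided by $k^{d+1}$ has no limit, at any $w\in(0,1)$. For the same potentials the particle density satisfies no large deviation principle at speed $N^{1+1/d}$. We also show that nondegenerate Gaussian disorder of small random amplitude, in the potential or in the shape of the wall, lowers the decay rate with high probability, by an amount that does not vanish with the amplitude.

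---

The positions of trapped noninteracting fermions form a determinantal process, and in one dimension several traps map exactly onto random matrix ensembles [1]. Their rare fluctuations are then governed by a Coulomb gas, which gives a large deviation principle for the density and a large deviation function for the extreme particle [2]. In higher dimension there is no such mapping. The local statistics are nevertheless universal [1,3], and it is natural to expect a general theory of large deviations as well, at speed $N^{1+1/d}$ for $N$ fermions.

The known examples support this expectation. Berman proved a large deviation principle at this speed when the occupied states are weighted polynomials or holomorphic sections [4]. Large spherical holes were treated by separation of variables in [5]. For the spherical hard box, Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [6,7] found three regimes for the position of the farthest fermion. The third is described by a large deviation function $\Phi_d(w)$, whose computation they left open. They also argued that the correlation kernel near the wall survives both a smooth potential and a smooth change of shape. Does the large deviation regime survive too?

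Here we prove that it does not. We set $\hbar=2m=1$, fix $d\ge2$, and write $B_w$ for the centered ball of radius $w$, with $B=B_1$. Let $H_V=-\Delta+V$ on $B$, with Dirichlet conditions and a real potential $V$. All eigenstates $\phi_1,\dots,\phi_N$ of energy at most $k^2$ are occupied, so that $N$ is asymptotically proportional to $k^d$. The distribution function of the farthest fermion and its rate are
$$
Q_V(w,k)={\rm Prob}(r_{\max}\le w)=\det_{i,j\le N}\int_{B_w}\phi_i\phi_j,\qquad q_V(w,k)=\frac{\ln Q_V(w,k)}{k^{d+1}} .\tag{1}
$$
For $V=0$ the limit $\Phi_d(w)=-\lim_k q_0(w,k)$ exists, as predicted in [6] (Proposition 1 below). Our main result is the following.

**Theorem 1.** *Let $d\ge2$. There are a continuous function $\delta_d>0$ on $(0,1)$ and a dense $G_\delta$ set of potentials $V\in C^\infty(\bar B)$ for which, at every $w\in(0,1)$,*
$$
\liminf_{k\to\infty}q_V(w,k)\le-\Phi_d(w),\qquad \limsup_{k\to\infty}q_V(w,k)\ge-\Phi_d(w)+\delta_d(w).\tag{2}
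$$
*For these $V$, the empirical measure of the fermions satisfies no large deviation principle at speed $N^{1+1/d}$ in the weak topology.*

The potential is independent of $k$, so it is negligible compared with the Fermi energy. It can be taken arbitrarily small in $C^\infty$, while $\delta_d$ does not depend on it.

The second result concerns random imperfections. Let $q^h(w,k)$ be the rate (1) for zero potential in the box $\Omega_h=\{r\omega:\ 0\le r<1+h(\omega),\ \omega\in S^{d-1}\}$. Call a centered Gaussian field *nondegenerate* if its Cameron–Martin norm is bounded on smooth functions by a multiple of some $C^j$ norm. Fields with a power law spectrum are examples.

**Theorem 2.** *Let $d\ge2$ and $w\in(0,1)$. Let $X$ be a nondegenerate Gaussian field, and let $\sigma$ be independent of $X$ and uniform on $[0,\sigma_0]$.*

*(a) If $X$ takes values in $C(\bar B)$, then for every $\sigma_0>0$,*
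$$\lim_{k\to\infty}{\rm Prob}\big[q_{\sigma X}(w,k)\ge-\Phi_d(w)+\delta_d(w)\big]=1.$$

*(b) If $X$ takes values in $C^2(S^{d-1})$, then*
$$\lim_{\sigma_0\to0}\liminf_{k\to\infty}{\rm Prob}\big[q^{\sigma X}(w,k)\ge-\Phi_d(w)+\delta_d(w)\big]=1.$$

We deduce both theorems from three propositions, which are proved in the Supplementary Material.

*Spherical box.* For $V=0$, each spherical harmonic of degree $l$ labels a sector. Its radial Hamiltonian and eigenfunctions are
$$
\mathsf h_l=-\partial_r^2+\frac{\nu^2-1/4}{r^2},\qquad \chi_{n,l}(r)=\frac{\sqrt{2r}\,J_\nu(j_{\nu,n}r)}{|J_\nu'(j_{\nu,n})|},\qquad \nu=l+\frac d2-1,\tag{3}
$$
where $j_{\nu,n}$ is the $n$th positive zero of $J_\nu$. The sector holds $m_l=\#\{n: j_{\nu,n}\le k\}$ fermions and is empty for $l>k$. Let $P_l$ be the probability that these fermions all lie in $[0,w]$. Then [6,8]
$$
Q_0=\prod_l P_l^{\,g_d(l)},\qquad g_d(l)\sim g(l):=\frac{2\,l^{d-2}}{(d-2)!},\tag{4}
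$$
where $g_d(l)$ is the number of harmonics of degree $l$.

We also use a spectral inequality of Lebeau–Robbiano type [9], recalled in Section A.1. Every linear combination $\phi$ of occupied states satisfies
$$
\int_{B_w}|\phi|^2\ge e^{-C_0k}\int|\phi|^2\qquad(k\ge1).\tag{5}
$$
It holds in any convex $C^2$ box between $B_w$ and $B_2$, with $C_0$ depending only on $d$, $w$ and a bound on $\|V\|_\infty$.

*Polynomial potentials.* A polynomial changes the angular momentum by a bounded amount. This is too little to help the gas leave the wall.

**Proposition 1.** *For each $w\in(0,1)$ the limit $\Phi_d(w)$ exists and is finite. For every polynomial $V$, $\limsup_k q_V(w,k)\le-\Phi_d(w)$.*

The proof uses an Agmon estimate [10] with a weight depending on the angular momentum, together with the hydrodynamic action of one-dimensional fermions [11].

*A ripple at the wall.* A perturbation that oscillates at the Fermi wavelength acts differently. Define
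$$
\gamma_1(w)=\int_w^1\frac{\sqrt{1-r^2}}{r}\,dr,\qquad \gamma_0(w)=\int_w^1\cot\frac{\pi r}2\,dr=-\frac2\pi\ln\sin\frac{\pi w}2 .\tag{6}
$$
Since $\sin(\pi r/2)>r$ on $(0,1)$, we have
$$\gamma(w):=\gamma_1(w)-\gamma_0(w)>0\qquad\text{for all }w\in(0,1).$$

The meaning of this inequality is as follows. A whispering gallery fermion, with $l\approx k$, contributes a factor of about $e^{-2k\gamma_1}$ to (4). One additional fermion in a sector with $l\ll k$ costs only about $e^{-2k\gamma_0}$. Moving a fermion from the first kind of sector to the second therefore gains $e^{2k\gamma}$, which can outweigh an exponentially small transition amplitude. The work is to move a positive fraction of all the fermions and to exclude cancellations.

**Proposition 2.** *There is a continuous function $\delta_d>0$ on $(0,1)$ with the following property. For each $w$ there are $c>0$ and real functions $W_k\in C_c^\infty(B)$ and $h_k\in C^\infty(S^{d-1})$, of size $O(e^{-ck})$ in every $C^j$ norm, such that for all large $k$*
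$$
q_{W_k}(w,k)\ge-\Phi_d(w)+2\delta_d(w),\qquad q^{h_k}(w,k)\ge-\Phi_d(w)+2\delta_d(w).
$$

*General perturbations.* A fixed perturbation is much larger than the ripple and in general cannot be treated by perturbation theory. Still, for most values of its amplitude it does not destroy the gain.

**Proposition 3.** *Fix $w$. Let $W_k\to0$ uniformly and $h_k\to0$ in $C^2$. For every bounded $V$, and every $h\ne0$ that is small in $C^2$,*
$$
\lim_{k}\int_0^1(q_{W_k}-q_{W_k+zV})_+\,dz=0,\qquad
\limsup_k\int_0^1(q^{h_k}-q^{h_k+zh})_+\,dz\le\frac{C(d,w)}{\big|\ln\|h\|_{C^2}\big|^{1/2}} .
$$

The strategy of enlarging a determinant by one tiny perturbation, then spreading the lower bound by subharmonicity, comes from the work of Hager and Sjöstrand on non-selfadjoint operators [12].

*Generic potentials: proof of Theorem 1.* Fix $w$. Let $\mathcal O_n^-$ be the set of $V\in C^\infty(\bar B)$ such that $q_V<-\Phi_d+1/n$ for some $k>n$ with $k^2\notin{\rm spec}\,H_V$. Define $\mathcal O_n^+$ in the same way by the inequality $q_V>-\Phi_d+\delta_d$. Both sets are open, by continuity of spectral projections. The condition $k^2\notin{\rm spec}\,H_V$ costs nothing, because $Q_V$ is constant on a short interval to the right of any $k$.

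By Proposition 1, $\mathcal O_n^-$ contains all polynomials and is therefore dense. Given $V$ and $\epsilon>0$, Propositions 2 and 3 provide, for all large $k$, some $z\in[1-\epsilon,1]$ with $W_k+zV\in\mathcal O_n^+$. Since $W_k\to0$ in $C^\infty$, the set $\mathcal O_n^+$ is dense too.

Let $\mathsf D\subset(0,1)$ be a countable dense set containing all discontinuities of the monotone function $\Phi_d$. By Baire's theorem, the intersection of the sets $\mathcal O_n^\pm$ over $n$ and $w\in\mathsf D$ is a dense $G_\delta$. On it, (2) holds for $w\in\mathsf D$. It extends to the other $w$ because $q_V$ is increasing in $w$ and both $\Phi_d$ and $\delta_d$ are continuous there.

Suppose that a large deviation principle held for such a $V$. For $w<w'<1$, choose a continuous $f\ge0$ that vanishes on $B_w$ and equals $C_0$ outside $B_{w'}$. By (5),
$$
Q_V(w,k)\le\Big\langle e^{-k\sum_if(x_i)}\Big\rangle=\det_{i,j}\int e^{-kf}\phi_i\phi_j\le2^NQ_V(w',k).
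$$
By Varadhan's lemma the middle term has a limiting rate. Then (2) gives $-\Phi_d(w)+\delta_d(w)\le-\Phi_d(w')$. Letting $w'\downarrow w$ at a continuity point of $\Phi_d$ is a contradiction. ∎

*Random potentials and walls: proof of Theorem 2.* Fix a realization of $X$ and apply Proposition 3 to $\sigma_0X$. Proposition 2, Markov's inequality and Fatou's lemma give both statements with $\sigma X$ replaced by $\sigma X+W_k$, respectively $\sigma X+h_k$. The Cameron–Martin norms of $W_k$ and $h_k$ tend to zero. For each $\sigma>0$, removing the shift therefore changes the law by $o(1)$ in total variation. ∎

In conclusion, for $d\ge2$ no large deviation principle at speed $N^{1+1/d}$ can cover the ground states of noninteracting fermions in all smooth boxes with smooth potentials. The function $\Phi_d$ belongs to the perfect sphere, and imperfections too small to appear at any order in $1/k$ already change the rate. We have not determined the upper limit in (2), nor whether the rates in Theorem 2 converge. It would be interesting to know whether weak disorder selects a large deviation function of its own.

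---

# Supplementary Material

Throughout, $w\in(0,1)$ is fixed. The positive constants $c,C$ are independent of $k$ and may change from line to line.

## A) Two general estimates

### A.1) The spectral inequality

We recall why the constant in (5) is uniform. Let $H$ be the one-particle Hamiltonian, let $\phi$ be a normalized combination of occupied states, and put
$$
I(s)=\int|e^{sH}\phi|^2\,s^{-d/2}e^{-|x|^2/4s}\,dx .
$$
In a convex box containing the origin, the boundary term in the monotonicity formula for the parabolic frequency has the favorable sign [13]. That formula shows that for $s\le2$, $\ln I$ differs from a convex function of $\ln s$ by a constant controlled by $\|V\|_\infty$.

At $s=1/k$ and $s=2/k$ we have $|\ln I|\le Ck$. Convexity gives $\ln I(\epsilon/k)\ge-Ck\ln(2/\epsilon)$ for $\epsilon<1$. The region $|x|>w$ contributes at most $(k/\epsilon)^{d/2}e^{2\epsilon k-w^2k/4\epsilon}$ to $I(\epsilon/k)$. For a small fixed $\epsilon$ this is less than half of the total. This proves (5) for $e^{\epsilon H/k}\phi$, which up to normalization is an arbitrary combination of occupied states.

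### A.2) Subharmonic functions

**Lemma 1.** *If $u\le M$ is subharmonic in $|z|<R$, with $R\ge16$ and $u(0)>-\infty$, then*
$$
\int_0^1(u(0)-u(x))_+\,dx\le C\,\frac{M-u(0)}{\ln R}.
$$

*Proof.* By the Riesz decomposition, $M-u$ is a nonnegative harmonic function plus a superposition of Green functions $G(\cdot,\zeta)$ of the disc. It suffices to bound the increase of each piece relative to its value at $0$.

For the harmonic piece, and for $G(\cdot,\zeta)$ with $|\zeta|\ge\sqrt R$, Harnack's inequality bounds the relative increase on $[0,1]$ by $C/\sqrt R$. For $|\zeta|<\sqrt R$ we have $G(0,\zeta)\ge\frac12\ln R$, while
$$G(x,\zeta)-G(0,\zeta)\le\ln(1+|x-\zeta|^{-1})+\ln2.$$
The right side has a bounded integral over $[0,1]$. ∎

## B) Polynomial potentials: proof of Proposition 1

For $\lambda>0$ set
$$
U(r)=\frac{\lambda^2}{r^2}-1,\qquad \rho_*=\frac{\sqrt{(-U)_+}}\pi,\qquad \Theta(x)=\frac{2}{3\pi}x_+^{3/2}=\sup_{\rho\ge0}\Big(x\rho-\frac{\pi^2}3\rho^3\Big).
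$$
We use the one-dimensional Weyl law in two standard forms. If $l/k\to\lambda$ and $a\in C[0,1]$, then
$$
k^{-3}\,{\rm tr}\,\big(k^2(1+a)-\mathsf h_l\big)_+\to\int_0^1\Theta(a-U)\,dr .\tag{7}
$$
Also, summing over the occupied states of the sector, we have weakly on $[0,1]$
$$
\frac1k\sum\chi_{n,l}^2\to\rho_*,\qquad \frac1{kr^2}\sum\chi_{n,l}^2\to\frac{\rho_*}{r^2},\qquad \frac1{k^3}\sum(\chi'_{n,l})^2\to\frac{\pi^2}3\rho_*^3 .\tag{8}
$$

Call a smooth function $\varphi$ on $(-\infty,0]\times[0,1]$ *admissible* if it vanishes for sufficiently negative $t$ and $\varphi(0,r)\ge0$ for $r\le w$. Define
$$
\mathcal J_\lambda(\varphi)=\iint\big[\Theta(\partial_t\varphi+(\partial_r\varphi)^2-U)-\Theta(-U)\big]dr\,dt,\qquad S(\lambda)=-\inf_\varphi \mathcal J_\lambda(\varphi)\ge0 .
$$
We show that Proposition 1 holds with $\Phi_d(w)=2\int_0^1g(\lambda)S(\lambda)\,d\lambda$.

### B.1) Upper bound

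Let $\varphi(t,r,\lambda)$ be smooth, admissible for each $\lambda$, and zero for $\lambda\ge1$ and for $t\le-b$. Let $\varphi_t$ be the one-particle operator that multiplies by $\varphi(t,r,l/k)$ in the sectors of degree $l$. In the sense of forms,
$$
{\rm Re}\;e^{k\varphi_t}H_0e^{-k\varphi_t}=H_0-k^2(\partial_r\varphi_t)^2 .
$$
A polynomial $V$ is a finite sum of bounded operators, each of which commutes with $r$ and shifts $l$ by a fixed integer. Under such a shift $k\varphi$ changes by $O(1)$. Hence $\|e^{k\varphi_t}Ve^{-k\varphi_t}\|\le C$. This is the only place where we use that $V$ is a polynomial.

Let $\Psi$ be the normalized ground state, $E$ its energy, and $\Psi_t=(e^{k\varphi_t})^{\otimes N}\Psi$. Write $\langle\cdot\rangle_t$ for normalized expectations in $\Psi_t$, and $\sum$ for the sum over particles. The conjugated eigenvalue equation gives
$$
\Big\langle\sum\big(H_0-k^2(\partial_r\varphi_t)^2-C\big)\Big\rangle_t\le E=Nk^2-{\rm tr}(k^2-H_V)_+ .
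$$
Since $\frac d{dt}\ln\|\Psi_t\|=k\langle\sum\partial_t\varphi_t\rangle_t$, the Pauli principle yields
$$
k\frac d{dt}\ln\|\Psi_t\|\le{\rm tr}\Big(k^2\big[1+\partial_t\varphi_t+(\partial_r\varphi_t)^2\big]+C-H_0\Big)_+-{\rm tr}(k^2-H_V)_+ .
$$
We have $\|\Psi_{-b}\|=1$, and admissibility gives $Q_V\le\|\Psi_0\|^2$. Integrate in $t$ and apply (7) in each sector. Only degrees $l\le Ck$ occur and each sector contributes $O(k^3)$, so dominated convergence gives
$$
\limsup_k q_V\le2\int_0^1g(\lambda)\,\mathcal J_\lambda\big(\varphi(\cdot,\cdot,\lambda)\big)\,d\lambda .\tag{9}
$$
The same argument in a single sector, with $V=0$, gives $\limsup k^{-2}\ln P_l\le-2S(\lambda)$ when $l/k\to\lambda$. By (5), $\ln P_l\ge-Ck^2$. Thus $S$ is bounded.

The functional $\mathcal J_\lambda(\varphi)$ is continuous in $\lambda$ and convex in $\varphi$. In particular $-S$ is upper semicontinuous. Given a continuous function strictly above $-S$, we can choose $\varphi$ locally in $\lambda$ so that $\mathcal J_\lambda(\varphi)$ lies below that function. By convexity these choices can be glued with a partition of unity, and cut off near $\lambda=0$ and $\lambda=1$. Therefore (9) implies
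$$
\limsup_kq_V\le-2\int_0^1g(\lambda)S(\lambda)\,d\lambda .\tag{10}
$$

### B.2) Lower bound in one sector

It remains to prove that
$$
\liminf k^{-2}\ln P_l\ge-2S(\lambda)\qquad\text{when }l/k\to\lambda\in(0,1).\tag{11}
$$
Indeed, (4), (10), (11) and the bound $\ln P_l\ge-Ck^2$ then give Proposition 1. Write $S=S(\lambda)$.

*Duality.* Put
$$
\mathcal G(\rho)=\int_0^1\Big[\frac{\pi^2}3\rho^3+U\rho+\Theta(-U)\Big]dr\ \ge\ \frac{\pi^2}3\int_0^1|\rho-\rho_*|^3dr .\tag{12}
$$
Restrict to functions $\varphi$ vanishing for $t\le-b$. As in [14], apply the Fenchel–Rockafellar theorem to the linear map $\varphi\mapsto(\partial_t\varphi,\partial_r\varphi,\varphi(0,\cdot)|_{[0,w]})$, with values in spaces of continuous functions. The functional, including its constraint, is continuous at the image of any $\varphi$ with $\varphi(0,\cdot)>0$. So the dual problem has a solution and there is no duality gap.

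This solution is a density $\rho_t\ge0$ and a current $j_t$ on $[-b,0]\times[0,1]$. They satisfy $\partial_t\rho+\partial_rj=0$ with no flux at the ends, the final measure $\rho_0$ is supported in $[0,w]$, and
$$
\int_{-b}^0\Big[\int\frac{j_t^2}{4\rho_t}\,dr+\mathcal G(\rho_t)\Big]dt\le S .\tag{13}
$$
By (12), the conserved mass of $\rho_t$ tends to that of $\rho_*$ as $b\to\infty$.

Fix a large $b_1$, keep only the times in $[-b_1,0]$, and multiply $(\rho,j)$ by the constant that makes the two masses equal. For large $b$ the action is then at most $S+1/b_1$. At some $t_1\in[-b_1,0]$ we have $\mathcal G(\rho_{t_1})\le(S+1)/b_1$.

*A smooth path of maps.* Let $Y_t$ be the nondecreasing map on $[\lambda,1]$ that transports $\rho_*$ to $\rho_t$, extended by zero to $[0,\lambda)$. Then $\int\rho_*\dot Y_t^2\le\int j_t^2/\rho_t$ [15]. With $Y'$ denoting the almost everywhere derivative, $\mathcal G(\rho_t)=\mathcal G[Y_t]$, where
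$$
\mathcal G[Y]=\int_\lambda^1\Big[\frac{\pi^2\rho_*^3}{3Y'^2}+\rho_*U(Y)+\Theta(-U)\Big]dr .
$$
This functional is convex in $Y$ and vanishes at the identity. Replace the path before $t_1$ by the linear interpolation from the identity to $Y_{t_1}$, run in time $\sqrt{b_1}$. This piece has action $O(b_1^{-1/2})$.

For any $\epsilon>0$ we have thus obtained a path of nondecreasing maps of $[0,1]$, starting at the identity and ending at a map bounded by $w$, with
$$
\int\Big[\frac14\int\rho_*\dot Y_t^2\,dr+\mathcal G[Y_t]\Big]dt<S+\epsilon .\tag{14}
$$
We regularize it in three steps, each of which preserves these properties.

1. Take a convex combination with a small multiple of the path $a(t)r$, where $a$ decreases linearly from $1$ to $w$. Now $Y_t-cr$ is nonnegative and nondecreasing, so the integrand of $\mathcal G$ is bounded.
2. Extend the path as a constant for a short time at both ends, and mollify in $t$. Now $\dot Y$ is bounded.
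3. Replace $Y_t$ by its Bernstein polynomial of high degree in $r$. This operation preserves order, monotonicity and linear functions. The functions $Y$, $Y'$ and $\dot Y$ converge almost everywhere, so the action converges.

We may therefore assume that $Y$ is smooth, with $Y_t'\ge c$ and $cr\le Y_t\le1$.

*Relative entropy.* Let $\psi>0$ be the normalized ground state of the sector on the chamber $0<r_1<\dots<r_{m_l}<1$, with Hamiltonian $\mathcal H$ and energy $E$. Let $\psi_t^2$ be the image of $\psi^2$ when $Y_t$ is applied to every coordinate, and let $v_t$ be the corresponding velocity field. By (8),
$$
\int\psi_t^2|v_t|^2=k\int\rho_*\dot Y_t^2\,dr+o(k),\qquad\langle\psi_t,(\mathcal H-E)\psi_t\rangle=k^3\mathcal G[Y_t]+o(k^3).
$$
The two quantities are $O(k)$ and $O(k^3)$ uniformly in $t$.

Following [16], we differentiate the relative entropy along the flow and integrate by parts:
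$$
\frac d{dt}\int\psi_t^2\ln\frac{\psi_t^2}{\psi^2}=2\int\psi_t\,v_t\cdot(\nabla\psi_t-\psi_t\nabla\ln\psi)\le2\Big(\int\psi_t^2|v_t|^2\Big)^{1/2}\langle\psi_t,(\mathcal H-E)\psi_t\rangle^{1/2}.
$$
The inequality uses the ground state representation of $\mathcal H-E$. The entropy starts at zero. By (14) and $xy\le x^2/4+y^2$, its final value is at most $2k^2(S+\epsilon+o(1))$. The final state is supported where all $r_i\le w$. Jensen's inequality therefore bounds $-\ln P_l$ by this entropy, which proves (11). ∎

## C) The ripple: proof of Proposition 2

Every interval $[k,k+1]$ with $k$ large contains a point whose square is at distance at least $k^{-d}$ from ${\rm spec}\,H_0$. The determinant (1) decreases with $k$, and $q_0$ converges. We may therefore assume that $k^2$ itself is at this distance from the spectrum.

Let $\eta>0$ be small. In this section $\varepsilon$ denotes any quantity that tends to zero when $k\to\infty$ and then $\eta\to0$, locally uniformly in $w$. Set
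$$
p=\lceil(1-\eta)k\rceil,\qquad W=f(r)\cos p\vartheta,\qquad f(r)=f_0\big(k^2(1-r)\big).
$$
Here $\cos\vartheta=x_1/r$, and $f_0\in C_c^\infty(0,1)$ is a fixed nonzero function with $0\le f_0\le1$. The function $\cos p\vartheta$ is the Chebyshev polynomial of degree $p$ in $\cos\vartheta$. Hence $W$ is smooth, changes $l$ by at most $p$, and has $C^j$ norms that are polynomial in $k$.

### C.1) Angular coupling

For $d\ge3$ choose real harmonics labeled by $(l,\alpha)$, where $\alpha$ is a harmonic of degree $j\le l$ on $S^{d-2}$. Multiplication by $\cos\vartheta$ preserves $\alpha$. By the Gegenbauer recurrence [17], its matrix element $b_l$ between degrees $l$ and $l+1$ satisfies
$$
4b_l^2=\frac{(l-j+1)(l+j+d-2)}{(l+d/2-1)(l+d/2)}\ge\frac{n(n+2y)}{(n+y)^2},\qquad n=l-j+1,\quad y=j+\frac{d-3}2 .
$$
The factors on the right are at most $1$, and their product over $n\ge1$ is $\Gamma(y+1)^2/\Gamma(2y+1)\ge4^{-y}$. The Chebyshev polynomial has leading coefficient $2^{p-1}$. Its matrix element $A_{l,\alpha}$ between $(l,\alpha)$ and $(l+p,\alpha)$ therefore obeys
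$$
|A_{l,\alpha}|=\tfrac12\prod_{i=l}^{l+p-1}|2b_i|\ge2^{-l-d}.\tag{15}
$$
For $d=2$ we use the harmonics $\cos l\vartheta$ and $\sin l\vartheta$. Then $A_{l,\alpha}=1/2$ for $l\ge1$, so (15) holds as well.

Call $(l,\alpha)$ a *target* if $\eta k/4\le l\le\eta k/2$, and call $(l+p,\alpha)$ its *source*. Let $n_*$ be the total number of fermions in all the sources. By (8), $n_*\ge c_\eta k^d$ with $c_\eta>0$.

For $\nu\ge1$ we use the following classical facts [17]:

- The zeros of $J_\nu$ exceed $\nu$, are spaced by at least $\pi$, and satisfy $n\pi\le j_{\nu,n}\le(n+\nu/2)\pi$.
- $|J_\nu'|\le1$ and $J_\nu(\nu)\ge c\nu^{-1/3}$.
- $|J_\nu(\nu x)|\le e^{-\nu\gamma_1(x)}$ for $0<x\le1$ (Kapteyn's inequality).

An occupied source state $\chi$ has its momentum $\kappa$ in $[(1-\eta)k,k]$. The identity $J_\nu'(\kappa)^2=2\int_0^1rJ_\nu(\kappa r)^2dr$ and the second fact show that $|J'_\nu(\kappa)|\ge k^{-C}$. Kapteyn's inequality then gives $\int_0^w\chi^2\le e^{-2k(\gamma_1(w)-\varepsilon)}$. By Hadamard's inequality, a source with $s$ fermions has
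$$
P_{l+p}\le e^{-2sk(\gamma_1(w)-\varepsilon)} .\tag{16}
$$

### C.2) Test functions in a target sector

**Lemma 2.** *Let $1\le\nu\le\eta k$, and let $\kappa_1<\dots<\kappa_s$ be points of $[(1-\eta)k,k]$ spaced by at least $\pi$. There are real functions $\xi_1,\dots,\xi_s\in L^2(0,w)$, of norm at most $1$, such that*
$$
\mathcal R_i(\kappa)=\frac1{J_\nu(\kappa)}\int_0^w\xi_i(r)\sqrt r\,J_\nu(\kappa r)\,dr
$$
*has no pole in $(0,k]$, vanishes at $\kappa_{i'}$ for $i'\neq i$, and satisfies $|\mathcal R_i(\kappa_i)|\ge e^{-k(\gamma_0(w)+\varepsilon)}$.*

*Proof.* We first construct a function with equally spaced zeros, using the variable that maps the one-dimensional box to the Jacobi ensemble [6]. We then move its zeros to those of $J_\nu$.

*Equally spaced zeros.* Let $m=\lceil k/\pi\rceil$, $w_1=w-5\eta$ and $y_0=\sin^2(\pi w_1/2)$. For $u\in[0,1]$ define $x(u)\in[0,w_1]$ by $\sin^2(\pi x/2)=y_0u$. With $L_m$ the Legendre polynomial, put
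$$
F_0(\kappa)=\int_0^1L_m(2u-1)\cos(\kappa x(u))\,du,\qquad\text{so that}\quad|F_0(\kappa)|\le e^{w_1|{\rm Im}\,\kappa|}.
$$
With $a=\kappa/\pi$ we have $\cos\kappa x={}_2F_1(-a,a;\frac12;y_0u)$. Rodrigues' formula and $m$ integrations by parts give $F_0=M(\kappa)\prod_{n=0}^{m-1}(n^2-a^2)$, where
$$
M(\kappa)=\frac{y_0^m}{m!\,(\frac12)_m}\int_0^1u^m(1-u)^m\,{}_2F_1\big(m-a,m+a;m+\tfrac12;y_0u\big)\,du .
$$
The function $M$ is even and entire. For $0\le\kappa\le k$ the hypergeometric series has nonnegative coefficients, so
$$
M(\kappa)\ge\frac{y_0^m}{(2m+1)!}.\tag{17}
$$

*Moving the zeros.* Define
$$F_1(\kappa)=M(\kappa)\prod_{n=1}^m\frac{j_{\nu,n}^2-\kappa^2}{\pi^2}.$$
Passing from $F_0$ to $F_1$ moves each of $2m$ zeros by at most $C\eta k$. On the lines $|{\rm Im}\,\kappa|=\sqrt\eta\,k$ we therefore have $|F_1|\le e^{\sqrt\eta k}(1+C\sqrt\eta)^{2m}$. The function $F_1$ is bounded between these lines, so the maximum principle gives $|F_1|\le e^{\varepsilon k}$ on the real axis.

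For a lower bound, let $\kappa\in[(1-\eta)k,k]$ and let $j_{\nu,n_0}$ be the closest of the first $m$ zeros. Then $m-n_0\le C\eta k$. For $n\ne n_0$ we have $|j_{\nu,n}-\kappa|\ge\pi(|n-n_0|-\frac12)$. It follows that
$$
\prod_{n\ne n_0}\frac{|j_{\nu,n}-\kappa|}\pi\ge m!\,e^{-\varepsilon k},\qquad\prod_{n=1}^m\frac{j_{\nu,n}+\kappa}\pi\ge\frac{(2m)!}{m!}\,e^{-\varepsilon k}.
$$
Moreover $|J_\nu(\kappa)|\le|\kappa-j_{\nu,n_0}|$. Combining these bounds with (17),
$$
\Big|\frac{F_1(\kappa)}{J_\nu(\kappa)}\Big|\ge y_0^m\,e^{-\varepsilon k}\ge e^{-k(\gamma_0(w)+\varepsilon)} .\tag{18}
$$

*Interpolation.* Put
$$
\mathcal F_i(\kappa)=F_1(\kappa)\Big(\frac{\sin(\kappa/k)}{\kappa/k}\Big)^{\lceil4\eta k\rceil}\prod_{i'\ne i}\frac{\kappa^2-\kappa_{i'}^2}{\kappa_i^2-\kappa_{i'}^2}.
$$
This function is even, entire and of exponential type at most $w$. We have $s\le\eta k$ and $|\kappa_i^2-\kappa_{i'}^2|\ge k|i-i'|$. On the real axis the last product is therefore at most $e^{\varepsilon k}(1+\kappa^2/k^2)^s$ in modulus. Consequently
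$$
\int_0^\infty(\kappa/k)^{2\nu}\,\mathcal F_i(\kappa)^2\,\kappa\,d\kappa\le e^{\varepsilon k}.\tag{19}
$$
By the Paley–Wiener theorem for the Hankel transform, there is $\xi_i\in L^2(0,w)$ with
$$\int_0^w\xi_i\sqrt r\,J_\nu(\kappa r)\,dr=(\kappa/k)^\nu\mathcal F_i(\kappa),$$
and its squared norm is the left side of (19). For the values of $\nu$ in (3), this is the usual Paley–Wiener theorem for radial functions in dimension $2\nu+2$.

All zeros of $J_\nu$ in $(0,k]$ are among the first $m$, so $\mathcal R_i$ has no pole there. At $\kappa_i$ the factors other than $F_1$ have product at least $e^{-\varepsilon k}$. Normalizing $\xi_i$ and using (18) completes the proof. ∎

### C.3) Transfer of the source fermions

*First order.* Let $\Pi(z)$ be the Riesz projection of $H_0+zW$ that continues the projection onto the occupied states. Because of the gap at $k^2$, it is holomorphic with $\|\Pi(z)\|\le2$ for $|z|\le k^{-C}$. Its Taylor coefficient of order $j$ preserves $\alpha$ and changes $l$ by at most $jp$.

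For each target $(l,\alpha)$, apply Lemma 2 to the momenta $\kappa_1,\dots,\kappa_s$ of the occupied states $\chi_1,\dots,\chi_s$ of its source. Since $\mathcal R_i$ has no pole in $(0,k]$, $\xi_i$ is orthogonal to the occupied states of the target. Thus $y=(\mathsf h_l-\kappa^2)^{-1}\xi_i$ is well defined, in the span of the empty states, for all $\kappa\le k$.

Green's identity gives $y'(1)=-\mathcal R_i(\kappa)$. On $(w,1)$ the function $y$ solves the homogeneous equation. Hence $y=-\mathcal R_i(\kappa)\zeta_\kappa$ there, where $\zeta_\kappa$ is the solution with $\zeta_\kappa(1)=0$ and $\zeta'_\kappa(1)=1$. First order perturbation theory gives the matrix element from the source to the target:
$$
\langle\xi_i,\Pi'(0)\chi_{i'}\rangle=A_{l,\alpha}\,\mathcal R_i(\kappa_{i'})\int f\,\chi_{i'}\,\zeta_{\kappa_{i'}}\,dr .\tag{20}
$$
On the support of $f$, both $\chi_{i'}$ and $\zeta_{\kappa_{i'}}$ equal their linear approximations at $r=1$ up to a factor $1+o(1)$. Since $|\chi_{i'}'(1)|=\sqrt2\kappa_{i'}$, the integral has modulus at least $ck^{-5}$. By (15) and Lemma 2, the matrix (20) is diagonal, with entries of modulus at least $e^{-k(\gamma_0+\varepsilon)}$.

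*Absence of cancellations.* We choose $N$ test functions $e_1,\dots,e_N$, each supported in $B_w$, of norm at most $1$, and lying in a single sector:

- In every sector that is not a source, take an orthonormal basis of the span of the occupied states restricted to $B_w$.
- In every target, add the functions $\xi_1,\dots,\xi_s$.
- In the sources, take none.

With $\phi_i$ the unperturbed occupied states, define
$$
D(z)=\det_{i,i'\le N}\langle e_{i'},\Pi(z)\phi_i\rangle .
$$
Then $|D(z)|\le2^N$. For real $z$, the wedge product of the $\Pi(z)\phi_i$ is a multiple of the perturbed ground state and has norm at most $1$. The Cauchy–Schwarz inequality gives
$$
Q_{zW}\ge|D(z)|^2 .\tag{21}
$$

Write $l(\cdot)$ for the angular degree. The entry $(i,i')$ vanishes at $z=0$ to order at least $[l(\phi_i)-l(e_{i'})]/p$. Along any permutation these numbers add up to $n_*$. Hence
$$D(z)=D_*z^{n_*}+O(z^{n_*+1}),$$
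and only the coefficients of exactly these orders contribute to $D_*$. Since $l(\phi_i)\le k<2p$, the only possible orders are $0$ and $1$.

It follows that $D_*$ is the determinant of a matrix that splits into blocks, one for each pair of sectors $(l,\alpha)$, $(l+p,\alpha)$ with $l<p$. Each block is block triangular.

- If $(l,\alpha)$ is not a target, its determinant is $\pm\sqrt{P_lP_{l+p}}$.
- If $(l,\alpha)$ is a target, the $\xi_i$ are orthogonal to its occupied states. The determinant is then $\pm\sqrt{P_l}$ times the determinant of (20).

Comparing with (4) and using (16), we obtain
$$
|D_*|^2\ge Q_0\,e^{2n_*k(\gamma-\varepsilon)} .\tag{22}
$$
Fix $\eta$ so small that $\varepsilon\le\gamma/4$ in (22) for large $k$.

*A real amplitude.* Let $z_0=e^{-\gamma k/4}$. Apply Lemma 1 to
$$u(x)=\ln\big|D(z_0x)/(z_0x)^{n_*}\big|,\qquad R=k^{-C}/z_0.$$
The maximum principle gives $u\le CN\ln k$, and (22) gives $u(0)\ge-Ck^{d+1}$. Since $\ln R\ge ck$, some $x\in[\frac12,1]$ has $u(x)\ge u(0)-Ck^d$. For $W_k=z_0xW$, (21) and (22) yield
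$$
\ln Q_{W_k}\ge\ln Q_0+\gamma\,n_*k-Ck^d .
$$
Thus $\liminf_k q_{W_k}\ge-\Phi_d+\gamma c_\eta$. The parameter $\eta$ can be chosen locally uniformly in $w$. So there is a positive continuous function $\delta_d$ with $3\delta_d\le\gamma c_\eta$. This proves Proposition 2 for potentials.

### C.4) Deformation of the wall

Fix a smooth function $\theta(r)$ that vanishes near $[0,w]$ and equals $1$ near $r=1$. For small $h$, the map $r\omega\mapsto(r+\theta(r)h(\omega))\omega$ sends $B$ onto $\Omega_h$ and is the identity on $B_w$. Use it, with the square root of its Jacobian, to transport the Dirichlet Laplacian unitarily to $L^2(B)$. This leaves (1) unchanged. The resulting form $H^h$ on $H_0^1(B)$ is holomorphic in small complex $h\in C^2$, and
$$
|\langle u,(H^h-H_0)u\rangle|\le C\|h\|_{C^2}\langle u,H_0u\rangle .\tag{23}
$$

Take $h=z\cos p\vartheta$. By (23), $\Pi(z)$ is again holomorphic and bounded by $2$ for $|z|\le k^{-C}$. The term of order $j$ in $H^h$ is $j$-linear in $h$ and covariant under rotations and reflections. It therefore preserves $\alpha$ and changes $l$ by at most $jp$.

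Suppose that $y$ and $\phi$ vanish on the sphere and solve the same Helmholtz equation on the support of $\theta$. Integration by parts shows that the first variation of $H^h$ between them is $-\int_{S^{d-1}}h\,\partial_ry\,\partial_r\phi$, which is Hadamard's formula. Hence (20) holds with the integral replaced by $-\chi_{i'}'(1)$, whose modulus is $\sqrt2\kappa_{i'}$. The rest of Section C.3 uses only these properties. It produces $h_k$ with the same $\delta_d$. ∎

## D) Finite temperature: proof of Proposition 3

Let $H(z)$ be either $H_{W_k+zV}$ or $H^{h_k+zh}$, and let $q(z)$ be the corresponding rate for real $z$. In the first case let $R\ge16$ be arbitrary. In the second take $R=c/\|h\|_{C^2}$. In both cases, using (23) for the second,
$$
|\langle u,(H(z)-H_0)u\rangle|\le\Big(\frac{|z|}{4R}+o(1)\Big)\langle u,H_0u\rangle+C_R\|u\|^2\qquad(|z|<R).\tag{24}
$$
Constants without a subscript $R$ are independent of $R$. This includes $C_0$ in (5), which we need only for $z\in[0,1]$.

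Level crossings prevent the ground state from being holomorphic in $z$, so we pass to a low temperature. For $b\ge1$ and $\beta=b/k$, set
$$
F(z)=\det\big(1+\mathbf 1_{B_w}e^{-\beta(H(z)-k^2)}\big).
$$

*Complex $z$.* By (24), ${\rm Re}\,H(z)\ge\frac12H_0-C_R$. Apply this on the $n$-fermion space. It bounds the product of the $n$ largest singular values of $e^{-\beta(H(z)-k^2)}$ by the same product for $e^{-\beta(H_0/2-C_R-k^2)}$. The function $\ln(1+e^x)$ is convex and increasing, so majorization and Weyl's law give, for large $k$,
$$
\ln|F(z)|\le{\rm tr}\ln\big(1+e^{-\beta(H_0/2-C_R-k^2)}\big)\le Cb\,k^{d+1}.
$$
The semigroup is holomorphic in $z$ and bounded in trace norm, so $F$ is holomorphic. Also $F(0)\ge1$. Lemma 1, applied to $u=k^{-d-1}\ln|F|$, gives
$$
\int_0^1(u(0)-u(z))_+\,dz\le\frac{Cb}{\ln R}.\tag{25}
$$

*Real $z\in[0,1]$.* Let $E_j$ be the eigenvalues of $H(z)$. For a finite set $I$ of eigenstates, let $Q_I$ be their Gram determinant on $B_w$. Then
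$$
F(z)=\sum_Ie^{-\beta\sum_{j\in I}(E_j-k^2)}\,Q_I .
$$
Let $I_0$ be the set occupied at zero temperature, and put $Z=\exp[\beta\sum_j(k^2-E_j)_+]$. Adding a state can only decrease a Gram determinant. By (5), adding a state within $I_0$ decreases it by a factor of at most $e^{C_0k}$. Therefore
$$Q_I\le Q_{I\cap I_0}\le Q_{I_0}\,e^{C_0k|I_0\setminus I|},$$
and summing over $I$ gives
$$
1\le\frac{F(z)}{Z\,Q_{I_0}}\le\prod_{E_j>k^2}\big(1+e^{-\beta(E_j-k^2)}\big)\prod_{E_j\le k^2}\big(1+e^{C_0k-\beta(k^2-E_j)}\big).
$$
The first product is at most $e^{Ck^d}$. In the second, a factor exceeds $2$ only when $E_j\ge(1-C_0/b)k^2$. By (24), the min-max principle and Weyl's law, there are at most $C(b^{-1}+R^{-1}+o(1))k^d$ such factors. The same three facts show that $k^{-d-1}\ln Z$ varies by at most $Cb/R+o(1)$ on $[0,1]$. Hence, uniformly on this interval,
$$
q(0)-q(z)\le u(0)-u(z)+C\Big(\frac1b+\frac bR\Big)+o(1).
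$$
Combining this with (25) and choosing $b=\sqrt{\ln R}$, we obtain
$$
\limsup_{k\to\infty}\int_0^1(q(0)-q(z))_+\,dz\le\frac C{\sqrt{\ln R}} .
$$
For a deformation of the wall this is the stated bound. For a potential, $R$ is arbitrary, so the limit is zero. ∎
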